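# Optimal step complexity for consistency training via reflected regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency training builds a one-step generator from data alone, by solving a sequence of least-squares problems whose labels come from previously fitted functions. Li, Huang and Wei (2024) stated that $\widetilde O(L^3d^{5/2}/\varepsilon)$ such steps give Wasserstein accuracy $\varepsilon$ in dimension $d$ when the probability flow maps are $L$-Lipschitz. We show that $\widetilde O(L\sqrt d/\varepsilon)$ steps suffice for a time-conditioned model whose labels are suitable signed combinations of the earlier fits. The guarantee holds in $W_2$, needs only the end-to-end flow map to be Lipschitz, and adapts to intrinsic dimension. We prove a lower bound for linear labels that matches it in $L$, $d$ and $\varepsilon$ up to logarithms. If each regression must use a single noise level, we obtain $\widetilde O(Ld/\varepsilon)$ steps. The change of labels is necessary: the original scheme can have error of order $T^{-1/2}/\log T$ after $T$ steps, so its stated first-order rate does not hold in general.

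## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) turn noise into data by integrating a differential equation, at the price of many network evaluations per sample. Consistency models (Song et al., 2023) learn the solution map of that equation, so that one evaluation is enough. The map can be distilled from a pretrained score, or learned directly from data by *consistency training*.

Several parts of this picture now have a theory. For distillation, Lyu et al. (2023) showed that $\widetilde O(LL_s^{3/2}\sqrt d/\varepsilon)$ discretization steps suffice, given an accurate teacher, an $L_s$-Lipschitz score and an $L$-Lipschitz trained network. Yang et al. (2025) treated variance-exploding processes. Multistep sampling was analyzed by Chen et al. (2025), Jain et al. (2025) and Spagnoletti et al. (2026). Statistical rates were obtained by Dou et al. (2024) and Yakovlev (2026), and idealized stop-gradient dynamics were studied by Nath et al. (2026).

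The closest work is that of Li, Huang and Wei (2024), abbreviated LHW below. They formulated consistency training as $T$ successive regressions, with no teacher and no smoothness assumption on the score or the trained networks. For $L$-Lipschitz flow maps, their main theorem bounds the $W_1$ error by $O(L^3d^{5/2}\log^5T/T)$ plus the sum of the regression errors. We ask how many regressions are really needed.

**An overview of our contributions.** As in LHW, a step is one least-squares problem, every label is linear in earlier fits evaluated at noisy versions of the same data–noise pair, and sampling takes one evaluation.

- Theorem 1 gives a scheme with $W_2$ error $O(L\sqrt{d\log T}/T)$ plus twice the regression errors. Each regression draws its noise level at random, as in Song et al. (2023). The factor $L\sqrt d$ can be replaced by a Sobolev seminorm of the flow map, or $d$ by an intrinsic dimension.
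- Theorem 2 gives error $\widetilde O(Ld/T)$ when each regression uses one noise level, which is exactly how LHW count steps.
- Theorem 3 shows that linear labels of polynomial size cannot beat $L\sqrt d/(T\log T)$. It also shows that the labels of LHW cannot beat $L\sqrt d/(\sqrt T\log T)$.

**Notation.** We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\gamma$ for the standard Gaussian density. For random vectors, $\|U\|_r=(\mathbb E|U|^r)^{1/r}$, $\|U\|=\|U\|_2$ and $\langle U,U'\rangle=\mathbb E[U\cdot U']$. The Wasserstein distance of order $r$ between their laws is $W_r(U,U')$. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides logarithms.

## 2 Preliminaries

### 2.1 Diffusion-based generative models

**Forward process.** Let $X_0\sim p_{\mathsf{data}}$ satisfy $|X_0|\le R$, where $R\ge1$, and let $Z\sim\mathcal N(0,I_d)$ be independent of it. We index noise levels by $\lambda\ge0$ and set
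$$Y_\lambda=\lambda X_0+Z .$$
The usual variable $\sqrt{\bar\alpha}X_0+\sqrt{1-\bar\alpha}Z$ equals $Y_\lambda/\sqrt{1+\lambda^2}$ for $\lambda^2=\bar\alpha/(1-\bar\alpha)$. Fix $\lambda_1\ge1$ and put $\beta_1=1/(1+\lambda_1^2)$. Following LHW, the goal is to sample from the law of
$$X_1=\sqrt{\beta_1}\,Y_{\lambda_1}=\sqrt{1-\beta_1}\,X_0+\sqrt{\beta_1}\,Z .$$

Let $q_\lambda$ be the density of $Y_\lambda$. Let $D_\lambda(y)$ and $\Sigma_\lambda(y)$ be the mean and covariance of $X_0$ given $Y_\lambda=y$, and let $\mathsf m(\lambda)=\mathbb E\operatorname{tr}\Sigma_\lambda(Y_\lambda)$. By Bayes' formula these functions are smooth, and
$$|D_\lambda|\le R,\qquad \nabla D_\lambda=\lambda\Sigma_\lambda,\qquad \operatorname{tr}\Sigma_\lambda\le R^2,\qquad \mathsf m(\lambda)\le d/\lambda^2. \tag{1}$$
The last bound is the risk of the estimator $Y_\lambda/\lambda$.

**Reverse process.** In these coordinates the probability flow ODE is $\mathrm dy/\mathrm d\lambda=D_\lambda(y)$. By (1), its solution maps $\phi_{\lambda\to\mu}$ are diffeomorphisms with bounded Jacobians. Since $\partial_\lambda q_\lambda+\operatorname{div}(q_\lambda D_\lambda)=0$, the map $\phi_{\lambda\to\mu}$ pushes $q_\lambda$ forward to $q_\mu$. The variance-preserving flow maps are
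$$\Phi_{\lambda\to\mu}(x)=\phi_{\lambda\to\mu}\big(\sqrt{1+\lambda^2}\,x\big)\big/\sqrt{1+\mu^2}.$$
The ideal generator is $\Phi=\Phi_{0\to\lambda_1}$, for which $\Phi(Z)$ has the law of $X_1$.

### 2.2 Consistency training

Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb R^d$-valued functions of $(X_0,Z)$. Exact regression on $Y_\lambda$ is the orthogonal projection $P_\lambda=\mathbb E[\,\cdot\mid Y_\lambda]$, whose range we call $V_\lambda$.

LHW choose levels $\lambda_1>\dots>\lambda_T\approx0$, start from $f_1(y)=\sqrt{\beta_1}\,y$, and fit
$$f_t\approx\arg\min_{f\in\mathcal F}\ \mathbb E\big|f(Y_{\lambda_t})-f_{t-1}(Y_{\lambda_{t-1}})\big|^2. \tag{2}$$
Each projection discards its residual, and the accumulated loss blurs the generator. Our first scheme keeps the residual and reverses its sign.

Put $S=\log2$. Define a probability density $\rho$ and a decreasing schedule $\lambda(\cdot)$ on $[0,S]$ by
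$$\rho(s)=2e^{-s},\qquad 1+R\lambda(s)=(1+R\lambda_1)^{1-s/S}. \tag{3}$$
Thus $\lambda(0)=\lambda_1$ and $Y_{\lambda(S)}=Z$.

**Scheme I: reflected consistency training.** To each pair $(X_0,Z)$ we attach paths $u_t:[0,S]\to\mathbb R^d$, starting from $u_0\equiv X_1$. A prime denotes $\mathrm d/\mathrm ds$. For $t=1,\dots,T-1$, form the label $\ell_t=u_{t-1}-u_{t-1}'/t$ and fit
$$f_t\approx\arg\min_{f\in\mathcal F}\int_0^S\mathbb E\big|f(Y_{\lambda(s)},s)-\ell_t(s)\big|^2\rho(s)\,\mathrm ds. \tag{4}$$
With $F_t(s)=f_t(Y_{\lambda(s)},s)$, define $u_t$ by
$$u_t+u_t'/t=2F_t-\ell_t,\qquad u_t(0)=X_1. \tag{5}$$
The last step is
$$f_T\approx\arg\min_{f\in\mathcal F}\ \mathbb E|f(Z)-\bar u|^2,\qquad \bar u=\sum_{t=0}^{T-1}\frac{2t+1}{T^2}\,u_t(S), \tag{6}$$
and the generated sample is $f_T(Z)$.

The path $u_t$ is an exponential moving average of $2F_t-\ell_t$ over noise levels, and $u_t'$ can be read off from (5). No network is differentiated, and no flow trajectory is simulated.

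**Scheme II: one noise level per regression.** Fix integers $m\ge2$ and $M\ge1$, and let $p=\lceil\log_2m\rceil$. Let $0<c_1<\dots<c_p=1$ and $b_1,\dots,b_p>0$ be the nodes and weights of Radau quadrature on $[0,1]$, which is exact up to degree $2p-2$. Put $\lambda^{(i)}=\lambda(iS/m)$. Block $i\in\{1,\dots,m\}$ uses the levels
$$\lambda_{i,j}=(1-c_j)\lambda^{(i-1)}+c_j\lambda^{(i)},\qquad 1\le j\le p.$$

The block receives the output $v_0$ of the preceding block, with $v_0=X_1$ when $i=1$. It sets $v_1=\dots=v_p=0$ and performs $M$ sweeps. In a sweep, let $U$ be the polynomial of degree at most $p$ with $U(0)=v_0$ and $U(c_j)=v_j$. Simultaneously for $1\le j\le p$, replace $v_j$ by the fitted regression of
$$v_j-\eta\,\frac{b_j}{c_j}\,U'(c_j),\qquad \eta=\frac1{32p^6}, \tag{7}$$
on $Y_{\lambda_{i,j}}$. The block outputs $v_p$.

Each label is a fixed linear combination of $p+1$ function values. There are $T=mpM$ regressions, and the last output is a function $f_T(Z)$.

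## 3 A sharp convergence theory for consistency training

### 3.1 Assumptions and setup

**Assumption 1.** The map $\Phi$ is $L$-Lipschitz, where $L\ge1$.

**Assumption 2.** For the $t$-th regression, let $f_t$ be the returned function, $f_t^{\mathcal F}$ the population minimizer over $\mathcal F$, and $f_t^\star$ the conditional expectation of the label given the input. With $L^2$ norms under the input law of that regression,
$$\sum_{t=1}^T\|f_t-f_t^{\mathcal F}\|\le\varepsilon,\qquad \sum_{t=1}^T\|f_t^{\mathcal F}-f_t^\star\|\le\varepsilon_{\mathcal F}.$$

LHW assume that $\Phi_{\lambda_t\to\lambda_k}$ is $L_f$-Lipschitz for all $k<t$. Their schedule has $R\lambda_T\le1$ once its constants are large enough, and then $\Phi_{0\to\lambda_T}$ is $e^{1/2}$-Lipschitz by (1). Their hypothesis therefore implies Assumption 1 with $L=\max\{2L_f,1\}$.

Assumption 2 is their second assumption with the stronger $L^2$ norm in place of $L^1$. Our conclusions are correspondingly in $W_2$ rather than $W_1$. Trained functions are regarded as fixed throughout.

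**Target data distribution.** Let $N_{\rm cov}$ be the least number of balls of radius $\sqrt{\beta_1}$ that cover the support of $p_{\mathsf{data}}$. Define
$$\Lambda=\log_2(1+R\lambda_1),\qquad k=\min\{d,\ 1+d\beta_1+2\log N_{\rm cov}\}.$$
In the setting of LHW, $R$ and $1/\beta_1$ are powers of $T$, so $\Lambda=O(\log T)$. Measuring intrinsic dimension by metric entropy follows Li and Yan (2024).

**Linear schemes.** The lower bounds concern procedures with exact regressions. In a *linear scheme*, step $t$ computes, at each level $\lambda\in[0,\lambda_1]$ that it uses,
$$F_t(\lambda)=P_\lambda\Big[\nu_{t,0}(\lambda)X_1+\sum_{1\le j<t}\int F_j(\mu)\,\nu_{t,j}(\lambda,\mathrm d\mu)\Big]. \tag{8}$$
Here $\nu_{t,0}$ is a real function and the $\nu_{t,j}$ are real signed kernels. They may depend on the target.

The *mass* of the scheme is the supremum over $t$ and $\lambda$ of $|\nu_{t,0}(\lambda)|+\sum_j|\nu_{t,j}|(\lambda,[0,\lambda_1])$. The last step produces $f(Y_\lambda)$ at one level $\lambda\le1$, and the sample is $\widehat X=f(\sqrt{1+\lambda^2}\,Z)$.

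Scheme (2) is linear with mass one. Schemes I and II are linear as well, and Scheme I has mass at most $15T^{5/2}$ (Appendix B.4).

### 3.2 Main results

**Theorem 1.** *Let $\mathcal J=\mathbb E\|\nabla\Phi(Z)\|_{\mathrm F}^2$. Under Assumption 2, for every $T\ge1$, Scheme I satisfies*
$$W_2\big(f_T(Z),X_1\big)\le\|f_T(Z)-\Phi(Z)\|\le\frac{2\sqrt{\Lambda\mathcal J}}{T}+2(\varepsilon+\varepsilon_{\mathcal F}).$$
*If Assumption 1 also holds, then $\mathcal J\le L^2k\le L^2d$.*

Accuracy $3(\varepsilon+\varepsilon_{\mathcal F})$ is thus reached once
$$T\ge\frac{2L\sqrt{k\Lambda}}{\varepsilon+\varepsilon_{\mathcal F}}.$$
Compared with the count stated by LHW, $L^3$ becomes $L$, $d^{5/2}$ becomes $\sqrt k\le\sqrt d$, and $\log^5T$ becomes $\sqrt{\log T}$. The first assertion needs no Lipschitz assumption and applies to every bounded target.

The next theorem shows that a large gain remains without time conditioning.

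**Theorem 2.** *There are universal constants $C_1,C_2$ such that the following holds. Suppose Assumptions 1 and 2 hold, $m\ge C_1\Lambda dp$, and $M=\lceil C_1p^8\log(mR)\rceil$. Then Scheme II satisfies*
$$W_2\big(f_T(Z),X_1\big)\le C_2\frac{Ld\Lambda^2p}{m}+2(\varepsilon+\varepsilon_{\mathcal F}).$$
*Since $T=mpM=\widetilde O(m)$, the first term is $\widetilde O(Ld/T)$.*

**Theorem 3.** *There is a universal $c>0$ such that the following holds. Let $d\ge1$, $L\ge25$ and $b\ge1$. Let $T$ be large enough in terms of $b$, and let $\beta_1\le T^{-3}$. Each statement below holds for some target supported in $[-L/25,L/25]^d$ whose flow maps $\Phi_{\lambda\to\mu}$, $0\le\lambda\le\mu$, are all $L$-Lipschitz.*

*(i) Every linear scheme with at most $T$ steps and mass at most $T^b$ has*
$$W_1(\widehat X,X_1)\ge\frac{cL\sqrt d}{b\,T\log T}.$$

*(ii) Every linear scheme with at most $T$ steps and mass at most one has*
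$$W_1(\widehat X,X_1)\ge\frac{cL\sqrt d}{\sqrt T\log T}.$$

By part (i), Theorem 1 is optimal up to logarithms among linear schemes of polynomial mass.

Part (ii) applies to (2) for every schedule ending at $\lambda_T\le1$, and explains why we alter the labels. With $d=1$ and $L=25$, it contradicts Theorem 1 of LHW as stated. The gap appears to be the second inequality of their Lemma 8 (arXiv version). There, the regularity of the score Jacobian at one level is bounded using the larger noise variance of a later level.

The idea behind Theorem 1 is as follows. The ideal consistency function, evaluated along $\lambda\mapsto Y_\lambda$, is a curve in $\mathcal H$ that lies in $V_\lambda$ and has velocity orthogonal to $V_\lambda$. This is the identity underlying continuous-time consistency training (Song et al., 2023). We solve it by splitting the derivative from the constraint. The error is then controlled by the kinetic energy of the curve, which an exact formula relates to $\mathcal J$. No second derivative of the flow map enters.

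The numerical ingredients have classical origins. The splitting is that of Peaceman and Rachford (1955) and Lions and Mercier (1979). Step sizes of order $1/t$ under strong monotonicity appear in Chambolle and Pock (2011) and Davis and Yin (2017). Replacing a projection by a reflection to remove numerical diffusion is known in kinetic schemes (Drui et al., 2019). Scheme II adapts the Radau IIA method and its stability theory (Hairer and Wanner, 1996), and its analysis uses a mollified solution in the spirit of Kuznetsov (1976). Theorem 3(ii) parallels the order-$1/2$ behavior of upwind schemes (Delarue and Lagoutière, 2011).

## 4 Proof of Theorem 1

### 4.1 Preliminary properties

For paths $e:[0,S]\to\mathcal H$, write $\|e\|_\rho^2=\int_0^S\|e(s)\|^2\rho(s)\,\mathrm ds$. The operator $(Pe)(s)=P_{\lambda(s)}e(s)$ is an orthogonal projection for this norm, so $2P-I$ is an isometry. Define
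$$\Psi_\lambda=\sqrt{\beta_1}\,\phi_{\lambda\to\lambda_1},\qquad \Gamma_\lambda=\Psi_\lambda(Y_\lambda)\in V_\lambda,\qquad g(s)=\Gamma_{\lambda(s)}.$$
Then $g(0)=X_1$ and $g(S)=\Phi(Z)$.

**Lemma 1.** *We have $Pg=g$, $Pg'=0$ and $\|g'\|_\rho^2\le4\Lambda\mathcal J$. Under Assumption 1, $\Psi_\lambda$ is $L$-Lipschitz for every $\lambda\in[0,\lambda_1]$, and $\mathcal J\le L^2k$.*

*Proof.* Since $\Psi_\lambda$ is constant along trajectories, $\partial_\lambda\Psi_\lambda+\nabla\Psi_\lambda D_\lambda=0$. Therefore
$$\partial_\lambda\Gamma_\lambda=\nabla\Psi_\lambda(Y_\lambda)\big(X_0-D_\lambda(Y_\lambda)\big). \tag{9}$$
The right side has conditional mean zero given $Y_\lambda$, so $Pg'=0$. The identity $Pg=g$ holds by definition.

Let $y_\lambda=\phi_{0\to\lambda}(Z)$, which has density $q_\lambda$, and let $J_\lambda=\nabla\Psi_\lambda(y_\lambda)$. The product $J_\lambda\nabla\phi_{0\to\lambda}(Z)=\nabla\Phi(Z)$ does not depend on $\lambda$. Differentiating it and using (1) gives $\partial_\lambda J_\lambda=-\lambda J_\lambda\Sigma_\lambda(y_\lambda)$. Hence
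$$\partial_\lambda(J_\lambda J_\lambda^\top)=-2\lambda J_\lambda\Sigma_\lambda(y_\lambda)J_\lambda^\top\preceq0 .$$
Both the operator norm and the Frobenius norm of $J_\lambda$ are thus at most those of $J_0=\nabla\Phi(Z)$. Since $\phi_{0\to\lambda}$ is onto, this proves the Lipschitz claim.

By (9), $\|\partial_\lambda\Gamma_\lambda\|^2=\mathbb E\operatorname{tr}(J_\lambda\Sigma_\lambda(y_\lambda)J_\lambda^\top)$. It follows that $\|\partial_\lambda\Gamma_\lambda\|^2\le R^2\mathcal J$ and, since $J_{\lambda_1}=\sqrt{\beta_1}I_d$, that
$$2\int_0^{\lambda_1}\lambda\,\|\partial_\lambda\Gamma_\lambda\|^2\,\mathrm d\lambda=\mathcal J-d\beta_1. \tag{10}$$
By (3), $\lambda'(s)=-\Lambda(\lambda(s)+1/R)$ and $\rho\le2$. Therefore
$$\|g'\|_\rho^2\le2\Lambda\int_0^{\lambda_1}\Big(\lambda+\frac1R\Big)\|\partial_\lambda\Gamma_\lambda\|^2\mathrm d\lambda
\le2\Lambda\Big(2\int_0^{\lambda_1}\lambda\|\partial_\lambda\Gamma_\lambda\|^2\mathrm d\lambda+\frac1R\int_0^{1/R}R^2\mathcal J\,\mathrm d\lambda\Big)\le4\Lambda\mathcal J .$$

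Under Assumption 1, clearly $\mathcal J\le L^2d$. Also $\|\partial_\lambda\Gamma_\lambda\|^2\le L^2\mathsf m(\lambda)$. The I-MMSE formula (Guo et al., 2005) states that the mutual information satisfies $I(X_0;Y_{\lambda_1})=\int_0^{\lambda_1}\lambda\,\mathsf m(\lambda)\,\mathrm d\lambda$. So (10) gives
$$\mathcal J\le d\beta_1+2L^2I(X_0;Y_{\lambda_1}).$$
Let $A$ be the center of the first covering ball that contains $X_0$. Comparing with $\mathcal N(\lambda_1A,I_d)$ conditionally on $A$ yields
$$I(X_0;Y_{\lambda_1})\le\log N_{\rm cov}+I(X_0;Y_{\lambda_1}\mid A)\le\log N_{\rm cov}+\tfrac12\lambda_1^2\,\mathbb E|X_0-A|^2\le\log N_{\rm cov}+\tfrac12 .$$
Thus $\mathcal J\le L^2k$. ∎

**Lemma 2.** *If $e\in H^1([0,S];\mathcal H)$ and $e(0)=0$, then for every $t\ge0$,*
$$\|te+e'\|_\rho^2=\|(t+1)e-e'\|_\rho^2+(2t+1)\|e(S)\|^2 .$$

*Proof.* Since $\rho'=-\rho$ and $\rho(S)=1$, integration by parts gives $2\langle e,e'\rangle_\rho=\|e(S)\|^2+\|e\|_\rho^2$. Expanding the squares gives
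$$\|te+e'\|_\rho^2-\|(t+1)e-e'\|_\rho^2=(2t+1)\big(2\langle e,e'\rangle_\rho-\|e\|_\rho^2\big),$$
and the claim follows. ∎

### 4.2 Main analysis

Put $e_t=u_t-g$. By induction using (5), $e_t\in H^1([0,S];\mathcal H)$ and $e_t(0)=0$. Let $\epsilon_t=\|F_t-P\ell_t\|_\rho$ for $t<T$, and let $\epsilon_T=\|f_T(Z)-P_0\bar u\|$. Assumption 2 gives $\sum_t\epsilon_t\le\varepsilon+\varepsilon_{\mathcal F}$.

**The error recursion.** Multiplying (5) by $t$ gives
$$tu_t+u_t'=(2P-I)(tu_{t-1}-u_{t-1}')+2t(F_t-P\ell_t).$$
By Lemma 1, $tg+g'=(2P-I)(tg-g')$. Subtracting, and using that $2P-I$ is an isometry,
$$\|te_t+e_t'\|_\rho\le\|te_{t-1}-e_{t-1}'\|_\rho+2t\epsilon_t. \tag{11}$$

**Control of the energy.** Define
$$Q_t=\sum_{j=0}^{t-1}(2j+1)\|e_j(S)\|^2,\qquad \mathcal E_t=\big(\|te_t+e_t'\|_\rho^2+Q_t\big)^{1/2}.$$
Lemma 2 provides a second expression,
$$\mathcal E_{t-1}=\big(\|te_{t-1}-e_{t-1}'\|_\rho^2+Q_t\big)^{1/2}. \tag{12}$$
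By (11), (12) and the triangle inequality in $\mathbb R^2$, we have $\mathcal E_t\le\mathcal E_{t-1}+2t\epsilon_t$. Since $u_0$ is constant, $\mathcal E_0=\|g'\|_\rho$. Using (12) once more, together with Lemma 1,
$$\sqrt{Q_T}\le\mathcal E_{T-1}\le2\sqrt{\Lambda\mathcal J}+2\sum_{t<T}t\epsilon_t .$$

**Conclusion.** The weights in (6) sum to one, so Jensen's inequality gives $\|\bar u-\Phi(Z)\|^2\le Q_T/T^2$. Since $P_0\Phi(Z)=\Phi(Z)$,
$$\|f_T(Z)-\Phi(Z)\|\le\epsilon_T+\frac{\sqrt{Q_T}}T\le\frac{2\sqrt{\Lambda\mathcal J}}T+2\sum_{t=1}^T\epsilon_t .$$
Finally, $\Phi(Z)$ has the law of $X_1$, and the bound on $\mathcal J$ is part of Lemma 1. ∎

## 5 Discussion

For linear labels of polynomial mass, the worst-case number of regressions needed by consistency training is $L\sqrt d/\varepsilon$ up to logarithms. Convex combinations of earlier fits cannot achieve this rate.

Several questions remain. With one noise level per regression, Theorems 2 and 3 leave a gap of $\sqrt d$, and we have not optimized the logarithms in Theorem 2. We count regressions and not network evaluations: a label in Scheme I involves one-dimensional integrals of all earlier fits, whereas a label in Scheme II involves $O(\log T)$ evaluations. Like LHW, we take the regression errors as given. Bounding them for a concrete function class and sample size would give an end-to-end guarantee.

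## A Proof of Theorem 2

Write $\bar\lambda=\lambda+1/R$. Across each block, $\log\bar\lambda$ decreases by $h=\Lambda S/m$.

### A.1 Stability of one block

Abbreviate $P_j=P_{\lambda_{i,j}}$ and $V_j=V_{\lambda_{i,j}}$. For $v=(v_1,\dots,v_p)\in\mathcal H^p$, put $\|v\|^2=\sum_j\|v_j\|^2$.

**Lemma 3.** *Fix $v_0\in\mathcal H$.*

*(a) The exact sweep is a contraction of $\prod_jV_j$ with factor at most $1-1/(128p^8)$. Its fixed point $v^\star$ is linear in $v_0$, and $\|v^\star\|\le128p^8\|v_0\|$.*

*(b) The map $\mathcal S_i:v_0\mapsto v_p^\star$ has norm at most one.*

*(c) If $G$ is an $\mathcal H$-valued polynomial of degree at most $p$ with $G(c_j)\in V_j$ for all $j$, then $\|\mathcal S_iG(0)-G(1)\|\le\max_j\|P_jG'(c_j)\|$.*

*Proof.* Let $\mathcal L_n$ be the Legendre polynomials on $[0,1]$, normalized by $\mathcal L_n(0)=1$. They satisfy
$$|\mathcal L_n|\le1,\qquad |\mathcal L_n'|\le n(n+1),\qquad \int_0^1\mathcal L_n^2=\frac1{2n+1},\qquad \int_0^1(\mathcal L_n')^2=2n(n+1).$$
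Expanding in this basis and applying Cauchy–Schwarz, every Hilbert-valued polynomial $W$ of degree less than $p$ obeys
$$\sup\|W\|\le p\|W\|_{L^2},\qquad \|W'\|_{L^2}\le p^2\|W\|_{L^2}. \tag{13}$$

The nodes are the zeros of $\pi=(\mathcal L_p+\mathcal L_{p-1})/2$. This polynomial is orthogonal to all degrees at most $p-2$, and has $\pi(0)=1$, $|\pi|\le1$ and $|\pi'|\le p^2$. Applying the quadrature rule to the square of a Lagrange basis polynomial and using (13) gives $b_j\ge p^{-2}$. Applying it to $((1-\pi(c))/c)^2$ gives
$$\sum_j\frac{b_j}{c_j^2}\le\int_0^1\min\{p^4,4/c^2\}\,\mathrm dc\le4p^2 .$$

(a) The linear part of the sweep corresponds to $v_0=0$. In that case write $U(c)=cW(c)$, $N=\|W\|_{L^2}$ and $(Av)_j=b_jU'(c_j)/c_j$. Exactness of the quadrature gives
$$\langle v,Av\rangle=\int_0^1\langle W,W+cW'\rangle\,\mathrm dc=\tfrac12\|v_p\|^2+\tfrac12N^2. \tag{14}$$
It also gives
$$N^2=\sum_j\frac{b_j}{c_j^2}\|v_j\|^2\ge\frac{\|v\|^2}{p^2},\qquad \|Av\|^2\le4p^2\|U'\|_{L^2}^2\le16p^6N^2.$$
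Hence
$$\|v-\eta Av\|^2\le\|v\|^2-\frac\eta2N^2\le\Big(1-\frac1{64p^8}\Big)\|v\|^2 .$$
The projections do not increase the norm, which proves the contraction.

For general $v_0$, the first sweep from zero has $U=\pi v_0$, so its result has norm at most $2\eta p^3\|v_0\|\le\|v_0\|$. Summing a geometric series bounds $v^\star$. The interpolant $U^\star$ of the fixed point satisfies $P_j(U^\star)'(c_j)=0$ for all $j$.

(b) Write $U^\star=\widetilde U+\pi a$, where $\deg\widetilde U<p$ and $a\in\mathcal H$. By orthogonality, $\int_0^1\pi(U^\star)'=a\int_0^1\pi\pi'=-a/2$. Therefore
$$0=\sum_jb_j\langle v_j^\star,(U^\star)'(c_j)\rangle=\int_0^1\langle\widetilde U,(U^\star)'\rangle=\tfrac12\big(\|v_p^\star\|^2-\|v_0\|^2+\|a\|^2\big).$$

(c) Take $v_0=G(0)$ and apply (14) to $G-U^\star$, whose value at $c_j$ lies in $V_j$. Since $\sum_jb_j=1$,
$$\tfrac12\|G(1)-v_p^\star\|^2+\tfrac12N^2=\sum_jb_j\langle W(c_j),P_jG'(c_j)\rangle\le N\max_j\|P_jG'(c_j)\|.$$
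The inequality $Nx\le(N^2+x^2)/2$ finishes the proof. ∎

### A.2 Posterior calculus

Follow a trajectory $y_\mu=\phi_{0\to\mu}(w)$, and write $D=D_\mu(y_\mu)$. Let $[\,\cdot\,]$ denote the average over independent draws $x^1,x^2,\dots$ from the law of $X_0$ given $Y_\mu=y_\mu$. Put
$$z^i=y_\mu-\mu x^i,\qquad \sigma_i=z^i\cdot(x^i-D).$$
With $x^i$ held fixed, $\partial_\mu z^i=D-x^i$, so $\partial_\mu\log\gamma(z^i)=\sigma_i$. For $H$ depending on $\mu$ and $x^1,\dots,x^r$, Bayes' formula then gives
$$\frac{\mathrm d}{\mathrm d\mu}\log q_\mu(y_\mu)=[\sigma_1],\qquad \frac{\mathrm d}{\mathrm d\mu}[H]=[\partial_\mu H]+\sum_{i=1}^r[H(\sigma_i-\sigma_{r+1})]. \tag{15}$$

If $w$ is standard Gaussian, each $(x^i,y_\mu)$ has the law of $(X_0,Y_\mu)$, so each $z^i$ is standard Gaussian. Moreover $\bar\mu|x^i-x^j|\le|z^i-z^j|+2$. For $r\ge1$ it follows that
$$\|z^i\|_r\lesssim\sqrt{d+r},\qquad \|x^i-x^j\|_r\lesssim\sqrt{d+r}/\bar\mu. \tag{16}$$

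Let $\chi(\lambda)=\mathbb E\|\Sigma_\lambda(Y_\lambda)\|_{\mathrm F}^2$ and $\Omega(\lambda)=1+\bar\lambda^4\chi(\lambda)$. We use the covariance identity of stochastic localization (see Benton et al., 2024), which in our parametrization reads
$$\mathsf m'(\lambda)=-2\lambda\chi(\lambda). \tag{17}$$

**Lemma 4.** *We have $|\Omega'|\lesssim d\,\Omega/\bar\lambda$ and $\int_0^{\lambda_1}\Omega\,\mathrm d\lambda/\bar\lambda\lesssim d\Lambda$.*

*Proof.* Let $H=((x^1-x^2)\cdot(x^3-x^4))^2$ and $\Xi=\sum_{i\le4}(\sigma_i-\sigma_5)$. Averaging over $w$ and the draws, we have $\mathbb EH=4\chi$, and (15) gives $4\chi'=\mathbb E(H\Xi)$.

By (16), $\|\Xi\|_{6d}\le Cd/\bar\lambda$ and $\|H\|_4\lesssim d^2/\bar\lambda^4$. The event $|\Xi|>eCd/\bar\lambda$ thus has probability at most $e^{-6d}$. Splitting on this event and applying Hölder's inequality,
$$|\chi'|\lesssim d\chi/\bar\lambda+d^3e^{-3d}/\bar\lambda^5 .$$
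This implies the first claim.

On $[0,1/R]$ we have $\Omega\le17$ by (1). On $[1/R,\lambda_1]$ we have $\bar\lambda\le2\lambda$, so (17), integration by parts and (1) give
$$\int_{1/R}^{\lambda_1}\bar\lambda^3\chi\,\mathrm d\lambda\le-4\int_{1/R}^{\lambda_1}\lambda^2\mathsf m'\,\mathrm d\lambda\le4+8\int_{1/R}^{\lambda_1}\lambda\,\mathsf m\,\mathrm d\lambda\le4+8d\log(R\lambda_1).$$
Together with $\int_0^{\lambda_1}\mathrm d\lambda/\bar\lambda\le\Lambda$, this proves the second claim. ∎

### A.3 A smooth comparison curve

Fix $0<\delta\le1/(2\sqrt d)$ and let $\kappa=\sqrt{1-\delta^2}$, so that $\log(1/\kappa)\le\delta^2$. With an independent $\xi\sim\mathcal N(0,I_d)$, define
$$G_\lambda=\mathbb E_\xi\Psi_{\kappa\lambda}(\kappa Y_\lambda+\delta\xi)\in V_\lambda .$$

**Lemma 5.** *Under Assumption 1, for $\lambda\in[0,\lambda_1]$ and $n\ge1$:*

*(a) $\|G_\lambda\|\le R+\sqrt d$ and $\|G_\lambda-\Gamma_\lambda\|\le2L\delta\sqrt d$;*

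*(b) $\|P_\lambda\partial_\lambda G_\lambda\|\lesssim L\delta\sqrt{\Omega(\lambda)}/\bar\lambda$;*

*(c) $\|\partial_\lambda^nG_\lambda\|\le L\delta\,n!\,(CK_n/\bar\lambda)^n$, where $K_n=d+n+\sqrt{n(d+n)}/\delta$ and $C$ is universal.*

*Proof.* Put $\mu=\kappa\lambda$, $\widetilde Z=\kappa Z+\delta\xi$ and $\widetilde Y=\kappa Y_\lambda+\delta\xi=\mu X_0+\widetilde Z$. Then $(X_0,\widetilde Y)$ has the law of $(X_0,Y_\mu)$.

(a) Jensen's inequality gives $\|G_\lambda\|\le\|X_1\|\le R+\sqrt d$. Lemma 1 gives $\|G_\lambda-\Gamma_\mu\|\le L\|\widetilde Z-Z\|\le\sqrt2L\delta\sqrt d$. By (9) and (1), $\|\Gamma_\mu-\Gamma_\lambda\|\le L\sqrt d\log(1/\kappa)\le L\delta\sqrt d/2$.

(b) As in (9), $\partial_\lambda G_\lambda=\kappa\,\mathbb E_\xi\big(\nabla\Psi_\mu(\widetilde Y)(X_0-D_\mu(\widetilde Y))\big)$. Applying $P_\lambda$ replaces $X_0$ by $D_\lambda(Y_\lambda)$. Since $D_\mu(\widetilde Y)=\mathbb E(D_\lambda(Y_\lambda)\mid\widetilde Y)$, Pythagoras' theorem and (17) give
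$$\|P_\lambda\partial_\lambda G_\lambda\|^2\le L^2\|D_\lambda(Y_\lambda)-D_\mu(\widetilde Y)\|^2=L^2\big(\mathsf m(\mu)-\mathsf m(\lambda)\big)\le L^2\delta^2\lambda^2\sup_{[\mu,\lambda]}\chi .$$
We have $\log(\bar\lambda/\bar\mu)\le\delta^2\le1/d$. By Lemma 4, the supremum is therefore at most a constant times $\Omega(\lambda)/\bar\lambda^4$.

(c) Fix $(X_0,Z)=(x^0,z)$. In the Gaussian integral defining $G$, substitute $\widetilde Y=y_\mu=\phi_{0\to\mu}(w)$. The Jacobian determinant is $\gamma(w)/q_\mu(y_\mu)$, and $\Psi_\mu(y_\mu)=\Phi(w)$. Thus
$$G_\lambda=\int\Phi(w)\,\mathsf k_\mu(w)\gamma(w)\,\mathrm dw,\qquad \mathsf k_\mu=\frac{\gamma(\xi)}{\delta^dq_\mu(y_\mu)},\qquad \xi=\frac{y_\mu-\mu x^0-\kappa z}{\delta}.$$
Write $\partial_\mu^n\mathsf k_\mu=\Theta_n\mathsf k_\mu$. Since $\partial_\mu\xi=(D-x^0)/\delta$, equation (15) gives
$$\Theta_1=[\xi\cdot(x^0-x^1)/\delta]-[z^1\cdot(x^1-x^2)],\qquad \Theta_{n+1}=\partial_\mu\Theta_n+\Theta_1\Theta_n .$$

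Assign weight one to factors of the forms
$$z^i\cdot(x^j-x^l)\qquad\text{and}\qquad \xi\cdot(x^j-x^l)/\delta .$$
Assign weight two to $(x^i-x^{i'})\cdot(x^j-x^l)$ and to this expression divided by $\delta^2$. We claim that $\Theta_n$ is a signed sum of at most $5^nn!$ terms $[H]$, where $H$ is a product of total weight $n$ involving only $x^0,\dots,x^{2n}$.

For the induction, note that $D$ may be replaced by a fresh draw inside the brackets. The derivative of a weight-one factor is then a weight-two factor, and weight-two factors have derivative zero. So $[\partial_\mu H]$ contributes at most $n$ terms. The sum in (15) contributes at most $4n$, and multiplication by $\Theta_1$ contributes two. Each new term has weight $n+1$ and uses at most two fresh draws. Since $5n+2\le5(n+1)$, the claim follows.

Differentiation under the integral is justified as follows. The Jacobian determinant and $y_\mu-w$ are bounded, $\Phi(w)\Theta_n$ grows polynomially in $w$, and $\gamma(\xi)$ has Gaussian decay. Consequently
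$$\partial_\lambda^nG_\lambda=\kappa^n\,\mathbb E_\xi\big(\Psi_\mu(\widetilde Y)\Theta_n\big),\qquad \mathbb E_\xi\Theta_n=0 .$$
By the Gaussian Poincaré inequality, the component of $\Psi_\mu(\widetilde Y)$ along any unit vector has variance at most $L^2\delta^2$ in $\xi$. Cauchy–Schwarz now gives $\|\partial_\lambda^nG_\lambda\|\le\kappa^nL\delta\|\Theta_n\|$.

To bound $\|\Theta_n\|$, write $\xi=\delta\widetilde Z+\kappa\xi'$ with $\xi'=\kappa\xi-\delta Z$. The vector $\xi'$ is standard Gaussian and independent of $X_0$, $\widetilde Z$ and the posterior draws. The bounds (16) also hold for index $0$, with $z^0=\widetilde Z$. Hence weight-one factors have $L^{2n}$ norm at most $C'K_n/\bar\mu$, and weight-two factors have $L^n$ norm at most $(C'K_n/\bar\mu)^2$. The inequalities of Jensen and Hölder give
$$\|\Theta_n\|\le5^nn!\,(C'K_n/\bar\mu)^n.$$
Since $\kappa/\bar\mu\le1/\bar\lambda$, part (c) follows. ∎

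### A.4 Combining the estimates

Take $\delta=C_3hp\sqrt d$. Choose the universal constant $C_3$ large, and then choose $C_1$ large. Since $hdp\le1/C_1$ and $K_{p+1}\le3dp+3p\sqrt d/\delta$, we can ensure
$$h\le1/d,\qquad \delta\le1/(2\sqrt d),\qquad 2hCK_{p+1}\le1/2 .$$

On block $i$, regard $G$ as a function of $c\in[0,1]$ through $\lambda=(1-c)\lambda^{(i-1)}+c\lambda^{(i)}$. Then $|\mathrm d\lambda/\mathrm dc|\le2h\bar\lambda$. Let $\widehat G$ interpolate $G$ at $c_0=0,c_1,\dots,c_p$. In terms of divided differences,
$$G'(c_j)-\widehat G'(c_j)=G[c_0,\dots,c_p,c_j]\prod_{l\ne j}(c_j-c_l).$$
The divided difference is an average of $G^{(p+1)}/(p+1)!$ by the Hermite–Genocchi formula. Lemma 5(c) therefore bounds the norm of the left side by $L\delta2^{-p-1}\le L\delta/m$.

By Lemma 4, $\Omega$ varies by at most a constant factor on the block. Lemma 3(c), applied to $\widehat G$, and Lemma 5(b) now give
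$$r_i:=\|\mathcal S_iG_{\lambda^{(i-1)}}-G_{\lambda^{(i)}}\|\lesssim\frac{L\delta}m+L\delta\int_{\lambda^{(i)}}^{\lambda^{(i-1)}}\sqrt\Omega\,\frac{\mathrm d\lambda}{\bar\lambda}.$$
By Cauchy–Schwarz and Lemma 4, $\sum_ir_i\lesssim L\delta\sqrt d\,\Lambda$.

Let $\epsilon_{(i)}$ be the sum of the errors $\|f_t-f_t^\star\|$ within block $i$. By Lemma 3(a), the block output is within $\zeta\|v_0\|+\epsilon_{(i)}$ of $\mathcal S_iv_0$, where
$$\zeta=128p^8e^{-M/(128p^8)}\le\frac1{m^3R}.$$
Let $E_i$ be the distance in $\mathcal H$ between that output and $G_{\lambda^{(i)}}$, and let $E_0=\|X_1-G_{\lambda_1}\|$. Lemmas 3(b) and 5(a) give
$$E_i\le(1+\zeta)E_{i-1}+\zeta(R+\sqrt d)+r_i+\epsilon_{(i)},\qquad E_0\le2L\delta\sqrt d .$$
Iterate this using $(1+\zeta)^m\le2$, and then apply Lemma 5(a) at $\lambda=0$. The result is
$$\|f_T(Z)-\Phi(Z)\|\le O\big(L\delta\sqrt d\,\Lambda+\sqrt d/m^2\big)+2(\varepsilon+\varepsilon_{\mathcal F}).$$
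Since $\delta\le C_3\Lambda p\sqrt d/m$, Theorem 2 follows. ∎

## B Proof of Theorem 3

For $\omega$ a positive integer multiple of $\pi$, let $\mathsf p_\omega$ have density $\frac12(1+\frac12\cos\omega x)$ on $[-1,1]$. Then $\int\cos(\omega x)\,\mathsf p_\omega(\mathrm dx)=1/4$. Put $r=L/25\ge1$, and let the coordinates of $X_0/r$ be independent with law $\mathsf p_\omega$.

The flow and every linear scheme act coordinatewise on this target. If $\varphi$ is 1-Lipschitz on $\mathbb R$, then $d^{-1/2}\sum_i\varphi(x_i)$ is 1-Lipschitz on $\mathbb R^d$. So the $W_1$ error in dimension $d$ is at least $\sqrt d$ times the error in dimension one. We may therefore assume $d=1$.

### B.1 Regularity of the target

**Lemma 6.** *For this target, $\lambda^2\Sigma_\lambda\le3$ everywhere, and $\Phi_{\lambda\to\mu}$ is $25r$-Lipschitz whenever $0\le\lambda\le\mu$.*

*Proof.* First consider the uniform target on $[-r,r]$, marked by a superscript $0$. The posterior of $\lambda X_0$ is a unit-variance Gaussian restricted to an interval, so $\lambda^2\Sigma_\lambda^0\le\min\{1,\lambda^2r^2\}$. Our posterior density is at most three times this one, which proves the first claim. By (1),
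$$\log(\Phi^0_{\lambda\to\mu})'\le\int_\lambda^\mu\Big(\min\{1/v,vr^2\}-\frac v{1+v^2}\Big)\mathrm dv\le\int_0^{1/r}vr^2\,\mathrm dv+\int_{1/r}^1\frac{\mathrm dv}v+\int_1^\infty\frac{\mathrm dv}{v(1+v^2)}\le1+\log r .$$

Let $\mathcal I_\lambda(u)$ be the density of $Y_\lambda/\sqrt{1+\lambda^2}$ at its $u$-quantile. A one-dimensional flow map is increasing, so its derivative at that quantile is $\mathcal I_\lambda(u)/\mathcal I_\mu(u)$.

For the uniform target the noised laws are log-concave, so $\mathcal I_\lambda^0$ is concave and nonnegative. Hence
$$\mathcal I_\lambda^0(v)\ge\min\Big\{\frac vu,\frac{1-v}{1-u}\Big\}\,\mathcal I_\lambda^0(u)\qquad(0<u,v<1).$$
At every point, the density and both tail probabilities of our noised law lie between $1/2$ and $3/2$ times their counterparts for the uniform target. It follows that $\mathcal I_\lambda^0/3\le\mathcal I_\lambda\le3\mathcal I_\lambda^0$. The Lipschitz constant is thus at most $9er\le25r$. ∎

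### B.2 Linear schemes produce nearly polynomial generators

**Lemma 7.** *Let $\widehat X=r\widehat f(Z)$ be the output of a linear scheme with at most $T$ steps and mass at most $B$, where $B\ge1$. For all $0<a\le1/2$ and $n\ge1$, there is a real polynomial $h$ of degree at most $n$ with*
$$\sup_{[-3,3]}|\widehat f-h|\le\frac{40T}a\,B^Te^{2a^2T-an/5}. \tag{18}$$

*Proof.* Consider functions $\psi(x,z)$, with $x\in[-r,r]$, that are holomorphic in $z$ on the strip $|\operatorname{Im}z|<a$. Let $\|\psi\|_{(a)}$ be the supremum of $|\psi|$ on this domain. Bayes' formula reads
$$(P_\lambda\psi)(x,z)=\frac{\int\psi(x',z+\lambda(x-x'))\,\gamma(z+\lambda(x-x'))\,p_{\mathsf{data}}(\mathrm dx')}{\int\gamma(z+\lambda(x-x'))\,p_{\mathsf{data}}(\mathrm dx')}.$$

Let $z=z_0+\mathrm i\tau$, and let $V$ have the law of $Z$ given $Y_\lambda=\lambda x+z_0$. Since $\gamma(v+\mathrm i\tau)=\gamma(v)e^{-\mathrm i\tau v}e^{\tau^2/2}$, the ratio has modulus at most $\|\psi\|_{(a)}/|\mathbb Ee^{-\mathrm i\tau V}|$. By Lemma 6, $V$ has variance at most 3, so
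$$|\mathbb Ee^{-\mathrm i\tau V}|\ge\mathbb E\cos\big(\tau(V-\mathbb EV)\big)\ge1-\tfrac32a^2\ge e^{-2a^2}.$$
The denominator therefore has no zero in the strip, $P_\lambda\psi$ is holomorphic there, and
$$\|P_\lambda\psi\|_{(a)}\le\theta\|\psi\|_{(a)},\qquad \theta=e^{2a^2}\le2 .$$

We claim that every function computed by step $t$ has the form $\alpha z+\psi$, where $\alpha$ is a constant and
$$|\alpha|\le\sqrt{\beta_1}B^t,\qquad \|\psi\|_{(a)}\le(1+3t)\,r(\theta B)^t .$$
This holds for $X_1$ with $t=0$. Forming a label multiplies both bounds by at most $B$. Since $P_\lambda$ fixes $\lambda x+z$, we have $P_\lambda(\alpha z)=\alpha z+\alpha\lambda(x-P_\lambda x)$. The last term has norm at most $3rB^t$, because $\lambda\sqrt{\beta_1}\le1$. This completes the induction.

Evaluate the last function at $x=0$, and account for the input scaling $\sqrt{1+\lambda^2}\le\sqrt2$. We find that $\widehat f$ is a linear function plus a function that is holomorphic and bounded by $M_0=4T(\theta B)^T$ on $|\operatorname{Im}z|<a/\sqrt2$.

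This strip contains the Bernstein ellipse of $[-3,3]$ with parameter $\varrho=e^{a/5}$. A function that is holomorphic and bounded by $M_0$ in that ellipse is within $2M_0\varrho^{-n}/(\varrho-1)$ of its degree-$n$ Chebyshev truncation on the interval (Trefethen, 2013, Theorem 8.2). This gives (18). ∎

### B.3 Polynomials cannot generate a rapidly oscillating density

**Lemma 8.** *There is a universal $c_0>0$ such that the following holds. If $\sup_{[-3,3]}|\widehat f-h|\le\epsilon$ for a real polynomial $h$ of degree at most $n$, where $n\ge1$, and $\omega=10^5\pi n$, then $W_1(\widehat f(Z),\mathsf p_\omega)\ge c_0/n-\epsilon$.*

*Proof.* Replacing $\widehat f$ by $h$ on $[-3,3]$ changes $W_1$ by at most $\epsilon$, so assume that they agree there. Put $\tau=10^{-3}$ and $E=\{z\in[-3,3]:|h'(z)|\le\tau\}$.

Suppose first that $\mathbb P(Z\in E)\ge1/10$. The set $h(E)$ is a union of at most $2n$ intervals of total length at most $6\tau$. The 1-Lipschitz function
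$$\varphi(x)=\big(\tau/n-\operatorname{dist}(x,h(E))\big)_+$$
is therefore supported on a set of measure at most $10\tau$. Its mean under $\mathsf p_\omega$ is at most $0.01\tau/n$, whereas $\mathbb E\varphi(\widehat f(Z))\ge0.1\tau/n$. Thus $W_1\ge0.09\tau/n$.

Suppose instead that $\mathbb P(Z\in E)<1/10$. Split $[-3,3]\setminus E$ into at most $3n$ intervals on which $h'$ is monotone and $|h'|\ge\tau$. Van der Corput's lemma (Stein, 1993, Chapter VIII) gives $|\int e^{\mathrm i\omega h}|\le3/(\omega\tau)$ on every subinterval of each. Integration by parts then gives $|\int e^{\mathrm i\omega h}\gamma|\le4/(\omega\tau)$ on each interval. Hence
$$\mathbb E\cos\big(\omega\widehat f(Z)\big)\le0.1+\mathbb P(|Z|>3)+\frac{12n}{\omega\tau}\le0.15 .$$
Testing against $\cos(\omega x)/\omega$ gives $W_1\ge0.1/\omega$. ∎

**Completing the proof of Theorem 3.** Let $C$ be a large universal constant.

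- For part (i), take $B=T^b$, $a=1/2$ and $n=\lceil CbT\log T\rceil$.
- For part (ii), take $B=1$, $a=1/(2\sqrt T)$ and $n=\lceil C\sqrt T\log T\rceil$.

In both cases set $\omega=10^5\pi n$, which does not depend on the scheme. The right side of (18) is then at most $c_0/(4n)$. For large $T$ we also have
$$W_1(X_0,X_1)\le2r\sqrt{\beta_1}\le2rT^{-3/2}\le\frac{rc_0}{4n}.$$
Lemma 8 now gives $W_1(\widehat X,X_1)\ge rc_0/(2n)$, and Lemma 6 supplies the Lipschitz property. ∎

### B.4 The mass of Scheme I

Let $\mathcal K_t$ be causal convolution with $te^{-ts}$ on $[0,S]$, and put $\mathcal C_t=\frac{2t+1}{t+1}\mathcal K_t-\frac t{t+1}I$. Solving (5) gives
$$u_t=e^{-ts}X_1+\mathcal K_t(2F_t-\ell_t),\qquad \ell_{t+1}=\frac{2t+1}{t+1}e^{-ts}X_1+\mathcal C_t(2F_t-\ell_t).$$
Lemma 2, applied to $e=\mathcal K_tw$, shows that $\mathcal C_t$ has norm at most one on $L^2(\rho)$. Its kernel is an atom of size at most one plus a density of $L^2(\rho)$ norm at most $2\sqrt T$.

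By induction, a product of at most $T$ such operators has an atom of size at most one and a density of $L^2(\rho)$ norm at most $2T^{3/2}$. Since $\rho\ge1$, its total variation is at most $3T^{3/2}$. Unrolling the recursion writes $\ell_t$ as at most $2T$ terms, each of mass at most $6T^{3/2}$. Thus every $\ell_t$, every $u_t(S)$ and $\bar u$ have mass at most $15T^{5/2}$. ∎
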